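\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Sharp Mean-Square Stability Threshold for Random Generation Updates in Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the renewable generation game of Chen and Zhu, each of $N$ microgrids plays a capacity-constrained best response with probability $\tau_i$ in every round. Their theorem gives almost sure convergence when $(N-1)h<\underline\tau/\bar\tau$, where $h$ is the largest pairwise coupling and $\underline\tau,\bar\tau$ are the extreme probabilities. The theory of parallel coordinate descent raises this bound to $1/\bar\tau$. In this paper, we identify the threshold $c^*=1+2(1-\bar\tau)/((1+h)\bar\tau)$, which is larger again by a factor of up to two. For equal probabilities, $(N-1)h<c^*$ ensures global exponential stability in mean square for all costs, loads and capacities, and star grids lose this stability as soon as the inequality fails. For unequal probabilities, we prove mean-square stability below $c^*-1$, and almost sure convergence below $c^*$ whenever the equilibrium is nondegenerate. Finally, for a fixed common probability and $N\to\infty$, the threshold is asymptotically exact for almost sure convergence as well.
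\end{abstract}

\section{Introduction}
A microgrid that injects renewable power changes the voltage angles at the other buses, and hence the costs of the other microgrids. Chen and Zhu \cite{CZ} modeled this interaction as a non-cooperative game and proposed a random update algorithm (RUA) to reach its Nash equilibrium. The algorithm needs no communication, since a microgrid can compute its best response from the phasor measurement unit (PMU) at its own bus.

Its weakness is overcorrection: microgrids that move in the same round all compensate for the same deviation. Let $s_{ij}$ be the sensitivity of the angle at bus $i$ to the injection at bus $j$, and for $N$ microgrids put
\begin{equation}\label{h1}
h_1:=\max_{i\ne j}\frac{s_{ij}}{s_{ii}},\qquad c_1:=(N-1)h_1 .
\end{equation}
Theorem 3 of \cite{CZ} states that the RUA converges almost surely if $c_1<\underline\tau/\bar\tau$. This requires $c_1<1$ however rarely the microgrids update. At the coupling level of the IEEE 14-bus example in \cite{CZ}, it admits at most three microgrids.

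In this paper, we determine how much coupling the unmodified algorithm tolerates. The answer is expressed by
\begin{equation}\label{cstar}
c^*(h,\tau):=1+\frac{2(1-\tau)}{(1+h)\tau}.
\end{equation}
The difficulty is that, for $1/\tau<c_1<c^*$, the potential of the game can increase in expectation, while the capacity limits rule out a linear second-moment analysis. We overcome it with a Lyapunov function that combines the potential, the regrets of the players and a quadratic correction.

Our contributions are the following.
\begin{enumerate}
\item For a common probability $\tau$, the RUA is globally exponentially stable in mean square if $c_1<c^*(h_1,\tau)$. For every $N\ge2$ and all $h_1,\tau\in(0,1)$, this condition is also necessary on a star grid with an interior equilibrium.
\item For arbitrary probabilities, the same stability holds if $c_1<c^*(h_1,\bar\tau)-1$. If the equilibrium is nondegenerate, which is true for almost all generation costs, then $c_1<c^*(h_1,\bar\tau)$ suffices for almost sure convergence.
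\item For a fixed common probability $\tau$, the worst-case threshold on $c_1$ for almost sure convergence tends to $2/\tau-1$ as $N\to\infty$. Above this value we construct games in which the RUA fails with probability one.
\end{enumerate}

\subsection{Related Work}
The condition $c_1<\underline\tau/\bar\tau$ is used again in the Stackelberg extension \cite{CZ2}. A better one follows by viewing the RUA as parallel coordinate descent. Bradley \textit{et al.} \cite{BKBG} bounded the number of simultaneous updates through a spectral radius. The expected separable overapproximation (ESO) of \cite{RT,QR} treats general samplings, and Salzo and Villa \cite{SV} proved convergence for steps up to twice the ESO steps. For the RUA this gives $c_1<1/\bar\tau$, which to our knowledge is the best earlier bound in these parameters. These analyses make the objective decrease in expectation in every round, so they cannot pass $1/\bar\tau$ (see Remark 2).

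For unconstrained linear recursions with random updates, Teke and Vaidyanathan \cite{TV} characterized mean-square stability by the spectral radius of an $N^2\times N^2$ matrix; see also \cite{LTHA}. Our computation on star grids is an explicit instance of such a second-moment analysis. That test does not cover saturation.

Several of our tools have earlier sources. The total regret is a gap function in the sense of \cite{NI,Fuk}, and it is related to the forward-backward envelope used for block-coordinate methods in \cite{LTP}. Adding monotonicity inequalities to a Lyapunov drift is the multiplier method of \cite{LRP}. The use of rounds with a single mover is standard for learning with inertia \cite{Young}. Our divergence proof adapts Herman's subharmonicity argument \cite{Her}.

\subsection{Organization of the Paper}
Section \ref{problem} recalls the game and the algorithm, and Section \ref{analysis} develops the regret estimates. Section \ref{conv} contains the convergence theorems, and Section \ref{tight} their converses. Numerical comparisons appear in Section \ref{cases} and conclusions in Section \ref{concl}. The longer proofs are in the appendices.

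\subsection{Notations and Conventions}
A prime denotes transposition, $\|\cdot\|$ the Euclidean norm, $\rho(\cdot)$ the spectral radius and $\preceq$ the semidefinite order. The unit vectors are $e_i$, the all-ones vector is $\one$, and $J:=\one\one'$. The indices $i,j$ range over the $N\ge2$ microgrids, which we also call players. We write $\bar\tau:=\max_i\tau_i$ and $\underline\tau:=\min_i\tau_i$.

\section{Problem Formulation}\label{problem}
We first recall the model of \cite{CZ}, and then fix the notion of stability.

\subsection{Power Flow Preliminaries}
In a connected grid under the DC approximation, the angle at microgrid $i$ is
\[
\theta_i=\theta_i^0+\sum_j s_{ij}P_j .
\]
Here $P_j=P_j^g-P_j^l$ is generation minus load, and $\theta_i^0$ collects the fixed injections at the other buses. The matrix $[s_{ij}]$ is a principal submatrix of the inverse reduced Laplacian. Hence it is symmetric positive definite, and the maximum principle gives $0\le s_{ij}\le s_{ii}$.

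\subsection{Game-Theoretic Framework}
Player $i$ chooses $P_i^g\in[0,P^g_{i,\max}]$ to minimize
\[
\psi_iP_i^g+\zeta(P_i^l-P_i^g)+\tfrac12\eta_i^2\theta_i^2,
\]
where $\psi_i$ is its unit cost, $\zeta$ is the price and $\eta_i>0$. With $\gamma_i:=(\zeta-\psi_i)/(\eta_i^2s_{ii})$, the derivative of this cost in $P_i$ is $\eta_i^2s_{ii}(\theta_i-\gamma_i)$. The vector $[\theta_i-\gamma_i]$ is the gradient of a strictly convex quadratic potential, whose minimizer over the capacity box is the unique Nash equilibrium $P^*$.

We use the coordinates $x_i:=\sqrt{s_{ii}}\,(P_i-P_i^*)$ and set
\[
A:=\Big[\frac{s_{ij}}{\sqrt{s_{ii}s_{jj}}}\Big],\quad W:=A-I,\quad g_i:=\frac{\theta_i^*-\gamma_i}{\sqrt{s_{ii}}} .
\]
Let $\lambda\in(0,1]$ be the smallest eigenvalue of $A$. The feasible set is a product $X=\prod_iX_i$ of compact intervals containing $0$, and $g_ix_i\ge0$ on $X_i$. The potential, normalized to vanish at the equilibrium, is
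\[
V(x):=\tfrac12x'Ax+g'x\ \ge\ \tfrac\lambda2\|x\|^2,\qquad x\in X.
\]
The best response $\phi_i(x)$ of player $i$ is the projection of $-(Wx)_i-g_i$ onto $X_i$.

\subsection{Random Update Algorithm}
In every round, player $i$ moves to its best response with probability $\tau_i\in(0,1)$, independently of the other players and of the past. One round is therefore
\begin{equation}\label{rua}
x^+=x+\Xi d,\qquad d:=\phi(x)-x,
\end{equation}
where $\Xi=\mathrm{diag}(\xi_i)$ has independent Bernoulli entries and mean $T:=\mathrm{diag}(\tau_i)$. The iterates are denoted by $x^{(n)}$. The PMU-enabled algorithm of \cite{CZ} is the same recursion when the angles are read at the start of each round.

\textit{\textbf{Definition 1} (Mean-Square Stability)}: The RUA is \textit{mean-square stable} if there are $C>0$ and $r\in(0,1)$ such that $\E V(x^{(n)})\le Cr^nV(x^{(0)})$ for all $n$ and all $x^{(0)}\in X$.

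This notion is global and exponential. It makes $\sum_n\E\|x^{(n)}\|^2$ finite, so it implies the almost sure convergence asserted in \cite{CZ}.

\textit{\textbf{Definition 2} (Nondegeneracy)}: The equilibrium is \textit{nondegenerate} if, for each $i$, either $0$ is interior to $X_i$, or $g_i\ne0$, or $X_i=\{0\}$.

Once the active bounds are fixed, the equilibrium is an affine function of the $\gamma_j$ of the interior players. An equation $g_i=0$ for any other player then determines $\gamma_i$. Hence degeneracy occurs only for cost vectors $[\psi_i]$ in a finite union of hyperplanes.

\section{Analysis of the Game}\label{analysis}
In this section, we introduce the coupling parameters and the two lemmas behind the stability proofs.

\textit{\textbf{Definition 3} (Admissible Pair)}: A pair $(h,c)$ with $0\le h\le1$ and $c\ge0$ is \textit{admissible} if
\[
W\preceq cI\quad\text{and}\quad\sum_jW_{ij}^2\le hc\quad\text{for all } i .
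\]

\textit{\textbf{Remark 1}}: Since $W_{ii}=0$ and $0\le W_{ij}\le h_1$, the pair $(h_1,c_1)$ in \eqref{h1} is admissible. So is $(h,c)=(1-\lambda,\rho(W))$, as the diagonal of $(cI-W)(hI+W)\succeq0$ shows. Thus each condition on $(h,c)$ below has both an entrywise and a spectral form.

Let $\nu:=-Wx-g-\phi(x)$ be the amount removed by the projection. Then
\begin{equation}\label{nu}
Ax+g=-d-\nu,\qquad \nu_i(\phi_i-y)\ge0\quad\forall y\in X_i .
\end{equation}
In particular, $\nu_id_i\ge0$ and $\nu_i\phi_i\ge0$. Since $x=\phi-d$, it follows that
\begin{equation}\label{sector}
x'Ax+g'x=-x'd-\nu'x\le-x'd+\nu'd .
\end{equation}
We define the \textit{regret} of player $i$ as twice the drop in the potential when $i$ alone responds:
\[
R_i(x):=2\big[V(x)-V(x+d_ie_i)\big]=d_i^2+2\nu_id_i .
\]
The total regret is $R:=\sum_iR_i$.

\begin{lemma}\label{regret}
On $X$ we have $2\lambda V\le R\le2NV$. Moreover, for every outcome of a round,
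\begin{equation}\label{Rstep}
R_i(x^+)-R_i(x)\le(d-A\Xi d)_i^2-d_i^2-2\xi_i\nu_id_i .
\end{equation}
\end{lemma}
\begin{proof}
The upper bound follows from $V\ge0$. For the lower bound, insert $-x'd\le\frac12x'Ax+\frac1{2\lambda}\|d\|^2$ into \eqref{sector} and use $\lambda\le1$.

Next, put $u:=(d-A\Xi d)_i$. By \eqref{nu}, $(Ax^++g)_i=-u-\nu_i$, and so
\begin{align*}
R_i(x^+)&=\max_{y\in X_i}\big[2(u+\nu_i)(y-x_i^+)-(y-x_i^+)^2\big]\\
&\le u^2+2\nu_i(\phi_i-x_i^+)=u^2+2(1-\xi_i)\nu_id_i .
\end{align*}
Subtracting $R_i(x)$ gives \eqref{Rstep}.
\end{proof}

For a function $L$ on $X$, write $\Delta L(x):=\E L(x^+)-L(x)$. We will compute drifts with the identity
\begin{equation}\label{second}
\E[(\Xi d)'Q\,\Xi d]=d'TQTd+\sum_i\tau_i(1-\tau_i)Q_{ii}d_i^2 ,
\end{equation}
which holds for every symmetric $Q$ by independence. The next lemma does not require us to check that $L$ is nonnegative.

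\begin{lemma}\label{drift}
Let $L$ be continuous on $X$ with $L(0)=0$. Suppose that $L\le KR$ and $\Delta L\le-\epsilon R$ on $X$, where $0<\epsilon<K$. Then the RUA is mean-square stable with $r=1-\epsilon/K$.
\end{lemma}
\begin{proof}
Telescoping gives
\[
\epsilon\sum_{k<n}\E R(x^{(k)})\le L(x^{(0)})-\E L(x^{(n)}).
\]
Since $L$ is bounded, the series converges, and $x^{(n)}\to0$ almost surely by Lemma \ref{regret}. Hence $\E L(x^{(n)})\to0$, and the same inequality yields $L\ge\epsilon R$ on $X$. The hypotheses also give $\E L(x^+)\le rL(x)$. Therefore $\epsilon\,\E R(x^{(n)})\le Kr^nR(x^{(0)})$, and Lemma \ref{regret} completes the proof.
\end{proof}

\section{Convergence of the Random Update Algorithm}\label{conv}
We begin with a common update probability, and then allow the probabilities to differ.

\subsection{Equal Update Probabilities}
Our main result makes no assumption on the location of the equilibrium.

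\begin{theorem}\label{main}
Let $\tau_i=\tau$ for all $i$, and let $(h,c)$ be admissible. If
\begin{equation}\label{maincond}
c<c^*(h,\tau)=1+\frac{2(1-\tau)}{(1+h)\tau},
\end{equation}
then the RUA is mean-square stable for all costs, loads and capacities, with
\[
r=1-\frac{\tau^2\lambda^2\,\big(c^*(h,\tau)-c\big)}{4(\tau+\lambda)} .
\]
In particular, it converges to the Nash equilibrium almost surely from every feasible point.
\end{theorem}
\begin{proof}
See Appendix \ref{appmain}.
\end{proof}

\textit{\textbf{Remark 2}}: Near an interior equilibrium, $d=-Ax$ and $2\Delta V=-\tau d'(I-\tau W)d$. Thus any argument based on the expected decrease of $V$ needs $\rho(W)\le1/\tau$. In contrast,
\[
c^*(h,\tau)-\frac1\tau=\frac{1-h}{1+h}\cdot\frac{1-\tau}{\tau},
\]
which is positive on every grid for the spectral pair of Remark 1. The ratio of $c^*$ to $1/\tau$ tends to $2$ as $h,\tau\to0$.

\subsection{Unequal Update Probabilities}
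Weighting the regrets by the update probabilities gives a condition that holds for all game data.

\begin{theorem}\label{unequal}
The RUA is mean-square stable for all costs, loads and capacities if
\begin{equation}\label{uneq}
\rho(TA)+\max_i\frac{1-\tau_i}{1+\tau_i}\sum_j\tau_jA_{ij}^2<2 .
\end{equation}
It is also mean-square stable if some admissible pair satisfies
\begin{equation}\label{uneq2}
c<\max\{c^*(h,\bar\tau)-1,\ 1/\bar\tau\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{appuneq}.
\end{proof}

The term $1/\bar\tau$ in \eqref{uneq2} is the known ESO bound. We include it so that the statement contains \cite[Theorem 3]{CZ}. The new term is the larger one when $\bar\tau<(1-h)/2$.

For almost sure convergence to a nondegenerate equilibrium, the full threshold is available. Let $T_{[i]}$ be $T$ with $\tau_i$ replaced by $1$. The next condition says that the averaged linear iteration stays stable when any one player is made to update in every round.

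\begin{theorem}\label{as}
Suppose that the equilibrium is nondegenerate and
\begin{equation}\label{one}
\rho(T_{[i]}A)<2\quad\text{for all } i .
\end{equation}
Then, from every feasible point, the RUA converges to the equilibrium almost surely at a geometric rate. Condition \eqref{one} holds whenever an admissible pair satisfies $c<c^*(h,\bar\tau)$.
\end{theorem}
\begin{proof}
See Appendix \ref{appas}.
\end{proof}

\textit{\textbf{Remark 3}}: A generator breakdown changes only $\theta^0$, and a microgrid shutdown changes only one capacity. The hypotheses of Theorems \ref{main} and \ref{unequal} survive both faults. A line outage changes $A$, so they must then be checked again.

\section{Tightness of the Threshold}\label{tight}
For $0<h<1$, the \textit{star grid} joins the slack bus to a hub by a line of reactance $h$, and the hub to each microgrid by a line of reactance $1-h$. Then $[s_{ij}]=A=(1-h)I+hJ$, so $h_1=h$ and $c_1=(N-1)h$.

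\begin{theorem}\label{converse}
Let $\tau_i=\tau\in(0,1)$ for all $i$.
\begin{enumerate}
\item[(i)] On a star grid with an interior equilibrium and $(N-1)h\ge c^*(h,\tau)$, the RUA is not mean-square stable.
\item[(ii)] Let $c_0>2/\tau-1$. For every sufficiently large $N$, there are a star grid with $(N-1)h<c_0$, game data with an interior equilibrium, and a feasible initial point from which the RUA almost surely does not converge.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{appconv}.
\end{proof}

Part (ii) does not follow from the growth of moments. The update matrices are singular, and every trajectory almost surely comes arbitrarily close to the equilibrium. Combining the two directions gives the following.

\begin{corollary}\label{cor}
Fix a common probability $\tau\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $N\ge2$ and $0<h<1$. The RUA is mean-square stable in every game with $N$ microgrids and $h_1\le h$ if and only if $(N-1)h<c^*(h,\tau)$.
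\item[(ii)] Let $a_N$ be the supremum of the numbers $a$ such that the RUA converges almost surely, from every feasible point, in every game with $N$ microgrids and $c_1<a$. Then $a_N\to2/\tau-1$ as $N\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $h_1\le h$, then $(h,(N-1)h)$ is admissible, so (i) follows from Theorems \ref{main} and \ref{converse}(i). If $c_1<a<2/\tau-1$, then $h_1<a/(N-1)$, and hence $c^*(h_1,\tau)>a$ for large $N$. Now (ii) follows from Theorems \ref{main} and \ref{converse}(ii).
\end{proof}

\section{Case Studies}\label{cases}
Table \ref{tab} lists the largest number of microgrids that each condition on $c_1$ certifies for a common probability $\tau$. The value $h_1=0.382$ is the one reported in \cite{CZ} for the IEEE 14-bus system, and $h_1=0.03$ represents weak coupling. The entries are evaluations of the formulas, not simulations. By Corollary \ref{cor}, no entry of the last column can be increased as a guarantee of mean-square stability.

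\begin{table}[h]
\centering
\renewcommand\arraystretch{1.2}
\caption{Largest Certified Number of Microgrids}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
$h_1$&$\tau$&Chen--Zhu \cite{CZ}&ESO \cite{SV}&Theorem \ref{main}\\\hline
0.382&0.6&3&5&6\\\hline
0.382&0.1&3&27&37\\\hline
0.03&0.6&34&56&77\\\hline
0.03&0.1&34&334&616\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{concl}
For a common update probability, we have found the exact worst-case threshold for mean-square stability of the RUA in terms of the number of microgrids and their largest coupling. The same threshold gives almost sure convergence to nondegenerate equilibria for unequal probabilities. Two questions remain open. The first is whether mean-square stability holds for unequal probabilities between the bound \eqref{uneq2} and $c^*$, an interval of length at most one. The second is the exact almost sure threshold for a fixed $N$.

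\appendices
\section{Proof of Theorem \ref{main}}\label{appmain}
\begin{proof}
Write $c^*=c^*(h,\tau)$ and set
\[
\ell:=1-h,\qquad\Lambda:=1+c,\qquad\mu:=2/\tau-\Lambda .
\]
Then $0\prec A\preceq\Lambda I$. Since $c^*\le2/\tau-1$, we have $\mu\ge c^*-c>0$. Define
\begin{gather*}
\beta:=1-\tau\ell,\qquad\alpha:=\mu\beta+\tau\ell^2,\\
b:=\tfrac12\tau\ell^2\Lambda=\ell^2\big(1-\tfrac12\tau\mu\big),\qquad M:=(\ell+\Lambda)I-A .
\end{gather*}
The Lyapunov function is
\begin{equation}\label{L}
L:=2\alpha V+\beta R+b\|x\|^2-\tau\ell\,x'AMx .
\end{equation}
We have $AM\succeq0$, $0<\alpha\le\mu+1\le2/\tau$ and $\beta,b\in[0,1]$. Also $\lambda\|x\|^2\le2V\le R/\lambda$. Hence
\begin{equation}\label{K}
L\le KR,\qquad K:=\frac2{\tau\lambda}+\frac2{\lambda^2}.
\end{equation}

\textit{Step 1: the drift.} Expand $L(x+\Xi d)$, using \eqref{Rstep} for the term $\beta R$. The terms that are quadratic in $\Xi d$ have the matrix
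\[
Q:=\alpha A+\beta A^2+bI-\tau\ell AM=A^2+(\mu-2\ell)A+bI,
\]
where we used $\alpha-\tau\ell(\ell+\Lambda)=\mu-2\ell$. By \eqref{second},
\begin{align*}
\tau^{-1}\Delta L\le{}&2\alpha(Ax+g)'d-2\beta\,d'Ad-2\beta\,\nu'd\\
&+2b\,x'd-2\tau\ell\,x'AMd\\
&+\tau\,d'Qd+(1-\tau)\sum_iQ_{ii}d_i^2 .
\end{align*}

\textit{Step 2: elimination of $x$.} By \eqref{nu}, $(Ax+g)'d=-\|d\|^2-\nu'd$. By \eqref{sector} and $g'x\ge0$, we have $x'd\le\nu'd-x'Ax$. After these substitutions, the terms containing $x$ are
\begin{align*}
&-\tau\ell^2\Lambda\,x'Ax-2\tau\ell\,x'AMd\\
&\quad=\frac\tau\Lambda\Big[d'AM^2d-(\ell\Lambda x+Md)'A(\ell\Lambda x+Md)\Big]\\
&\quad\le\frac\tau\Lambda\,d'AM^2d .
\end{align*}
With $\kappa:=\alpha+\beta-b$, we obtain
\begin{equation}\label{dr}
\tau^{-1}\Delta L\le d'p(A)d+(1-\tau)\sum_iQ_{ii}d_i^2-2\kappa\,\nu'd,
\end{equation}
where
\begin{align*}
p(t):={}&\frac\tau\Lambda\,t(\ell+\Lambda-t)^2+\tau\big[t^2+(\mu-2\ell)t+b\big]\\
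&-2\beta t-2\alpha .
\end{align*}

\textit{Step 3: factorization.} Direct expansion gives
\begin{gather*}
t(\ell+\Lambda-t)^2=(t-\ell)^2(t-\Lambda)+\Lambda(\ell^2+\Lambda t-t^2),\\
\tau(\Lambda+\mu-2\ell)=2\beta,\qquad
\tau\ell^2+\tau b-2\alpha=-\tfrac\mu2(2-\tau\ell)^2 .
\end{gather*}
Therefore
\[
p(t)=\frac\tau\Lambda(t-\ell)^2(t-\Lambda)-\frac\mu2(2-\tau\ell)^2 .
\]
The cubic term is nonpositive for $t\le\Lambda$, so $p(A)\preceq-\frac\mu2(2-\tau\ell)^2I$. Admissibility gives $(A^2)_{ii}\le1+hc$, and thus
\[
Q_{ii}\le h^2+hc+\mu\big(1-\tfrac12\tau\ell^2\big).
\]
Hence \eqref{dr} yields $\tau^{-1}\Delta L\le-\sigma\|d\|^2-2\kappa\,\nu'd$, where
\begin{align*}
\sigma&:=\tfrac\mu2(2-\tau\ell)^2-(1-\tau)\big[h^2+hc+\mu(1-\tfrac12\tau\ell^2)\big]\\
&=\mu\big[1-\tau+\tfrac\tau2(1+h)^2\big]-(1-\tau)h(h+c)\\
&=(1+h)\big(1-\tfrac12\tau\ell\big)(c^*-c).
\end{align*}
For the last equality, substitute $\mu=2/\tau-1-c$. Both sides are then affine in $c$ with the same slope, and both vanish at $c=c^*$, where $\mu=2h(1-\tau)/((1+h)\tau)$. Finally,
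\[
\kappa=\mu\big[1-\tfrac\tau2(1-h^2)\big]+h(1+\ell-\tau\ell)\ge\tfrac\mu2 .
\]
So $\sigma$ and $\kappa$ are both at least $(c^*-c)/2$. Since $\nu'd\ge0$,
\[
\Delta L\le-\tfrac12\tau(c^*-c)R .
\]
Lemma \ref{drift} and \eqref{K} give the theorem.
\end{proof}

\section{Proof of Theorem \ref{unequal}}\label{appuneq}
\begin{proof}
Put $m:=Td$. By \eqref{nu} and \eqref{second},
\begin{equation}\label{dV}
2\Delta V=m'Am-\sum_i\tau_i\big[(1+\tau_i)d_i^2+2\nu_id_i\big].
\end{equation}
By \eqref{Rstep}, \eqref{second} and $\nu_id_i\ge0$,
\begin{align*}
\sum_i\tau_i\Delta R_i\le{}&m'(ATA-2A)m\\
&+\sum_i\tau_i(1-\tau_i)(ATA)_{ii}d_i^2 .
\end{align*}
Assume \eqref{uneq}. Let $a:=2-\rho(TA)>0$ and $L:=2aV+\sum_i\tau_iR_i$. Since $A^{1/2}TA^{1/2}\preceq\rho(TA)I$, we have $ATA-2A+aA\preceq0$. Consequently,
\begin{align*}
\Delta L\le{}&-\sum_i\tau_i\big[a(1+\tau_i)-(1-\tau_i)(ATA)_{ii}\big]d_i^2\\
&-2a\sum_i\tau_i\nu_id_i .
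\end{align*}
Each bracket is positive by \eqref{uneq}. Thus $\Delta L\le-\epsilon R$ for some $\epsilon>0$, and Lemmas \ref{regret} and \ref{drift} apply.

The inequality $c<c^*(h,\bar\tau)-1$ is equivalent to
\[
\bar\tau(1+c)+\bar\tau(1+hc)<2,
\]
which implies \eqref{uneq}. If instead $\bar\tau c<1$, insert $m'Am\le(1+c)\|m\|^2$ into \eqref{dV}. This gives $2\Delta V\le-\underline\tau(1-\bar\tau c)R$, and Lemma \ref{drift} applies with $L=V$.
\end{proof}

\section{Proof of Theorem \ref{as}}\label{appas}
\begin{proof}
Condition \eqref{one} is equivalent to $A\prec2T_{[i]}^{-1}$ for all $i$.

\textit{Step 1: the explicit condition.} Assume $c<c^*(h,\bar\tau)$. Increasing $c$ preserves admissibility and $c^*>1$, so we may take $c\ge1$. Fix $i$. Let the subscript $-i$ denote deletion of row and column $i$, and let $w$ be column $i$ of $W$ without its diagonal entry. A Schur complement of $cI-W\succeq0$ gives $W_{-i}+ww'/c\preceq cI$. Since $\|w\|^2\le hc$,
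\[
W_{-i}+ww'\preceq\big(c+(c-1)h\big)I\prec(2/\bar\tau-1)I\preceq2T_{-i}^{-1}-I .
\]
The $(i,i)$ entry of $2T_{[i]}^{-1}-A$ is $1$, and the display says that its Schur complement is positive definite. This proves \eqref{one}.

\textit{Step 2: local convergence.} Let $F$ be the set of players with $0$ interior to $X_i$, and let $Y:=\{x\in X:x_i=0\ \forall i\notin F\}$. By nondegeneracy, there is $\delta>0$ such that, for $\|x\|\le\delta$, we have $\phi_i(x)=-(Wx)_i$ for $i\in F$ and $\phi_i(x)=0$ for $i\notin F$. Started in $Y$, the RUA therefore agrees with the linear recursion
\[
y^+=y-\Xi_FA_Fy
\]
until it leaves this ball. Here the subscript $F$ denotes a principal submatrix. If $F$ is empty, then $Y=\{0\}$ and the conclusion of this step is trivial.

For $i\in F$, restricting $A\prec2T_{[i]}^{-1}$ to $F$ and inverting gives
\[
2A_F^{-1}-T_F\succ(1-\tau_i)e_ie_i' .
\]
Hence $Q:=(2A_F^{-1}-T_F)^{-1}$ is positive definite and $(1-\tau_i)Q_{ii}<1$. With $u:=A_Fy$, identity \eqref{second} shows that the drift of $y'Qy$ is
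\begin{align*}
&-u'(2A_F^{-1}-T_F)QT_Fu+\sum_{i\in F}\tau_i(1-\tau_i)Q_{ii}u_i^2\\
&\qquad=-\sum_{i\in F}\tau_i\big[1-(1-\tau_i)Q_{ii}\big]u_i^2 .
\end{align*}
This form is negative definite. So for some $r\in(0,1)$, the process $r^{-n}y_n'Qy_n$ along the linear recursion is a nonnegative supermartingale. By the maximal inequality, it never exceeds twice its initial value with probability at least $1/2$. Thus there is $\delta_1\in(0,\delta]$ with the following property. From any $x\in Y$ with $\|x\|\le\delta_1$, with probability at least $1/2$, the RUA satisfies $\|x^{(n)}\|^2\le\delta^2r^n$ for all $n$.

\textit{Step 3: global convergence.} A round in which only player $i$ moves lowers $V$ by $R_i/2\ge0$. By Lemma \ref{regret}, the best choice of $i$ multiplies $V$ by at most $1-\lambda/N$. A number of such rounds that is bounded uniformly over $X$ therefore achieves $V\le\lambda\delta_1^2/2$, and hence $\|x\|\le\delta_1$. Letting each $i\notin F$ then move alone preserves this bound and brings the state into $Y$. Each prescribed round has probability at least $\prod_j\min\{\tau_j,1-\tau_j\}>0$.

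It follows that the event
\[
\mathcal E:=\{\sup\nolimits_nr^{-n}\|x^{(n)}\|^2<\infty\}
\]
has probability at least some $p_0>0$ from every initial point. This event is invariant under time shifts. By the Markov property, its conditional probability given the first $n$ rounds is at least $p_0$. By L\'evy's zero-one law, these conditional probabilities converge almost surely to the indicator of $\mathcal E$. Hence $\Pr(\mathcal E)=1$.
\end{proof}

\section{Proof of Theorem \ref{converse}}\label{appconv}
Near an interior equilibrium, the RUA is the linear recursion $x^+=(I-\Xi A)x$.

\begin{proof}[Proof of (i)]
Let $c:=(N-1)h$. The matrix $A$ has the eigenvalue $\ell=1-h$ on $\one^\perp$, and $\Lambda=1+c=\ell+Nh$ on $\one$. Put
\[
a:=\frac{(1-\tau)(1-h)}{1+h},\qquad U(x):=x'(aI+J)x .
\]
By \eqref{second}, the drift of $U$ under the linear recursion is $\tau x'ABx$, where
\[
B:=(\tau A-2I)(aI+J)+(1-\tau)(1+a)A .
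\]
On $\one^\perp$, the eigenvalue of $B$ is $a(\ell-2)+(1-\tau)\ell=0$. On $\one$, it is
\[
N(\tau\Lambda-2)+Nh(a+1-\tau)=N\tau\big(c-c^*(h,\tau)\big).
\]
The drift therefore equals $\tau^2\Lambda(c-c^*)(\one'x)^2\ge0$.

For any $n$, if $x^{(0)}\ne0$ is small enough, then no saturation can occur in the first $n$ rounds, and $\E U(x^{(n)})\ge U(x^{(0)})$. Both $U$ and $V$ are positive definite quadratic forms. For large $n$, this contradicts Definition 1.
\end{proof}

\begin{proof}[Proof of (ii)]
We first find a coupling at which the linear recursion can fail, and then pass to the constrained algorithm.

\textit{Step 1: a complex family.} Choose $1<r_1<r_2$ with $(1-\tau+r_2)/\tau<c_0$. Define
\[
\Gamma:=[-r_2,-r_1],\quad\Omega:=\{z\in\mathbb C:\sqrt{1-\tau}<|z|<r_2\}\setminus\Gamma .
\]
Let $\omega$ be the harmonic measure of this slit annulus at the point $1$. We use the following standard facts \cite[Ch.~4]{Ran}. The measure $\omega$ is a probability measure on $\partial\Omega$ without atoms, $\omega(\Gamma)>0$, and $f(1)\le\int f\,d\omega$ for every $f$ that is subharmonic near $\overline\Omega$. Put $\epsilon:=\frac12\omega(\Gamma)\log r_1$. None of these objects depends on $N$.

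Let $W_0:=(J-I)/(N-1)$, $u:=\one/\sqrt N$ and $c(z):=(1-\tau-z)/\tau$. With independent copies $\Xi_n$ of $\Xi$, set
\[
G_n(z):=I-\Xi_n\big(I+c(z)W_0\big),\quad y_n(z):=G_n\cdots G_1u .
\]
For $z\in\Gamma$ and $N-1>c_0$, this is the linear recursion of the star grid with $(N-1)h=c(z)<c_0$. At $z=1$ we have $c(z)=-1$, and so $y_n(1)=u$ for every outcome.

Let $C_0$ bound $(1+|c(z)|)^2$ on $\overline\Omega$. For $y\in\mathbb C^N$ and $z\in\overline\Omega$, the variable $u'G_1y$ has mean $z\,u'y$, and
\begin{align*}
\E|u'G_1y|^2&\le|z|^2|u'y|^2+C_0\|y\|^2/N,\\
\E\|G_1y\|^2&=(1-\tau)\|y\|^2+\tau|c(z)|^2\|W_0y\|^2\\
&\le\Big(1-\tau+\frac{C_0}{(N-1)^2}\Big)\|y\|^2+C_0|u'y|^2 .
\end{align*}
Recall that $|z|^2\ge1-\tau$. Choose $\delta>0$ small and then $N$ large. Then $U(y):=|u'y|^2+\delta\|y\|^2$ satisfies $\E U(G_1y)\le e^{2\epsilon}|z|^2U(y)$ on $\overline\Omega$. Fix such an $N$. Iteration gives
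\begin{equation}\label{mom}
\E\|y_n(z)\|^2\le(1+1/\delta)\,e^{2\epsilon n}|z|^{2n},\qquad z\in\overline\Omega .
\end{equation}

\textit{Step 2: choice of the coupling.} The vector $y_n(z)$ is polynomial in $z$, so
\[
f_n(z):=\tfrac1n\log\|y_n(z)\|-\log|z|
\]
is subharmonic away from $0$. Since $f_n(1)=0$, we get $0\le\int\E f_n\,d\omega$. On the two circles, \eqref{mom} and Jensen's inequality give $\E f_n\le\epsilon+O(1/n)$. On $\Gamma$, we have $f_n\le\frac1n\log^+\|y_n\|-\log r_1$, and the first term is bounded uniformly in $n$, $z$ and the outcome.

Suppose that $y_n(z)\to0$ almost surely for all but countably many $z\in\Gamma$. Bounded convergence would then give $0\le\epsilon-\omega(\Gamma)\log r_1=-\epsilon$, which is false. We can therefore fix $z\in\Gamma$ such that $h:=c(z)/(N-1)$ is transcendental and
\[
p_1:=\Pr\big(y_n(z)\not\to0\big)>0 .
\]

\textit{Step 3: linear convergence requires an exact hit.} Let $\pi(y):=\Pr(G_n\cdots G_1y\to0)$. The possible values of $G_1$ include $I$ and $E_i:=I-e_ie_i'A$. For $y\ne0$, choose $i$ with $(Ay)_i\ne0$. For every $j$,
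\[
(I-E_j)(I-E_i)y=A_{ji}(Ay)_i\,e_j\ne0 .
\]
Hence the possible values of $G_2G_1y$ span $\mathbb R^N$. The random subspace $\{v:G_n\cdots G_3v\to0\}$ is independent of $G_1,G_2$, and it is proper with probability at least $p_1$. When it is proper, it misses one of those values. Thus
\[
1-\pi(y)\ge p_1\min\{\tau,1-\tau\}^{2N}\qquad\forall y\ne0 .
\]
By L\'evy's zero-one law, $\pi(G_n\cdots G_1y)\to1$ almost surely on the event $G_n\cdots G_1y\to0$. So, up to a null event, the linear recursion tends to $0$ only if it reaches $0$ in finite time.

\textit{Step 4: exclusion of exact hits.} Take zero loads, $\theta^0=0$, unit capacities and $\gamma_i=(1+c(z))t$ with $t\in(0,1)$. Then $P^*=t\one$ is interior. Start from $P=0$, that is, from $x^{(0)}=-t\one$. In each round, the new value of $x_i$ is one of
\[
x_i,\qquad-h\sum_{j\ne i}x_j,\qquad-t,\qquad1-t .
\]
Every finite pattern of these choices produces a vector $v(h)-t\,w(h)$, where $v$ and $w$ are vectors of polynomials with integer coefficients. By induction on the number of rounds, $w(-1/(N-1))=\one$. Hence $w$ is not identically zero, and $w(h)\ne0$ because $h$ is transcendental. Each pattern thus produces $0$ for at most one $t$. There are countably many patterns, so we can choose $t$ such that $x^{(n)}\ne0$ for every $n$ and every outcome.

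If $x^{(n)}\to0$, then from some time $k$ on the trajectory follows the linear recursion started at $x^{(k)}$, and it never reaches $0$. By Step 3 and the Markov property, this has probability zero for each $k$. Finally, almost surely every player updates infinitely often, so any limit of $x^{(n)}$ is a fixed point of the continuous map $\phi$, and hence equals $0$. The RUA therefore almost surely has no limit.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CZ} J. Chen and Q. Zhu, ``A game-theoretic framework for resilient and distributed generation control of renewable energies in microgrids,'' \emph{IEEE Trans. Smart Grid}, 2017, arXiv:1601.04583.
\bibitem{CZ2} J. Chen and Q. Zhu, ``A Stackelberg game approach for two-level distributed energy management in smart grids,'' \emph{IEEE Trans. Smart Grid}, 2018, arXiv:1608.08253.
\bibitem{BKBG} J. K. Bradley, A. Kyrola, D. Bickson, and C. Guestrin, ``Parallel coordinate descent for $L_1$-regularized loss minimization,'' in \emph{Proc. ICML}, 2011, arXiv:1105.5379.
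\bibitem{RT} P. Richt\'arik and M. Tak\'a\v{c}, ``Parallel coordinate descent methods for big data optimization,'' \emph{Math. Program.}, vol. 156, 2016.
\bibitem{QR} Z. Qu and P. Richt\'arik, ``Coordinate descent with arbitrary sampling II: Expected separable overapproximation,'' \emph{Optim. Methods Softw.}, 2016, arXiv:1412.8063.
\bibitem{SV} S. Salzo and S. Villa, ``Parallel random block-coordinate forward-backward algorithm: A unified convergence analysis,'' \emph{Math. Program.}, 2022, arXiv:1906.07392.
\bibitem{TV} O. Teke and P. P. Vaidyanathan, ``Randomized asynchronous recursions with a sinusoidal input,'' in \emph{Proc. Asilomar Conf. Signals, Systems, and Computers}, 2019.
\bibitem{LTHA} S. Lale, O. Teke, B. Hassibi, and A. Anandkumar, ``Stability and identification of random asynchronous linear time-invariant systems,'' arXiv:2012.04160, 2020.
\bibitem{NI} H. Nikaid\^o and K. Isoda, ``Note on non-cooperative convex games,'' \emph{Pacific J. Math.}, vol. 5, 1955.
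\bibitem{Fuk} M. Fukushima, ``Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems,'' \emph{Math. Program.}, vol. 53, 1992.
\bibitem{LTP} P. Latafat, A. Themelis, and P. Patrinos, ``Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems,'' \emph{Math. Program.}, 2022, arXiv:1906.10053.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{Young} H. P. Young, \emph{Strategic Learning and Its Limits}. Oxford Univ. Press, 2004.
\bibitem{Her} M. R. Herman, ``Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2,'' \emph{Comment. Math. Helv.}, vol. 58, 1983.
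\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
\end{thebibliography}

\end{document}
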